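\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\bm{I}}
\newcommand{\LL}{\bm{L}}
\newcommand{\Adj}{\bm{A}}
\newcommand{\KK}{\bm{K}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\hO}{\hat{\bm{\Omega}}}
\newcommand{\hL}{\hat{\bm{L}}}
\newcommand{\aaa}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ee}{\bm{e}}
\newcommand{\rr}{\bm{r}}
\newcommand{\sss}{\bm{s}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vvv}{\bm{v}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
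\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Minimizing Disagreement, Conflict, and Polarization on Signed Graphs: A Bicriteria Approximation Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signed graphs record both friendly and hostile ties. For the Friedkin-Johnsen model on such graphs, Zhou et al.\ defined five measures of discord and left their optimization open. We study the minimization of each measure on connected, undirected, unweighted signed graphs, when the internal opinions of at most $k$ nodes may be reset to any values in $[-1,1]$. Our main result is a deterministic polynomial-time algorithm that changes $O(k/\epsilon^2)$ opinions and brings the disagreement within a factor $1+\epsilon$ of the best value attainable with $k$ changes. The guarantee does not depend on the size, degrees, signs, or spectrum of the graph. It rests on a hidden submodularity, which appears when the internal opinions are eliminated from a relaxed objective. For the internal conflict, we reach the same accuracy with $O(k/\epsilon)$ changes. The other three measures are polarization, disagreement with friends, and agreement with opponents. For each of them, a factor $n^{1/4}/2$ on $n$ nodes is NP-hard to achieve with any constant multiple of the budget. Thus, unless $\mathsf{P}=\mathsf{NP}$, exactly two of the five measures have a constant bicriteria approximation.
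\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eople} form their opinions under the influence of others, and the outcome is rarely a consensus. The Friedkin-Johnsen (FJ) model~\cite{FJ90} explains this by giving each individual a fixed internal opinion, together with an expressed opinion that responds to the individual's neighbours. Its equilibrium is widely used to quantify polarization, disagreement, and conflict~\cite{MTT17,MMT18,CLD18}. A central question is how far these phenomena can be reduced by persuading a few people, and how to find those people.

Zhou, Sun, Xu, Li, and Zhang~\cite{Zhou24} studied the FJ model on signed graphs, whose edges are friendly or hostile. They defined five measures: internal conflict $I$, disagreement with friends $F$, agreement with opponents $E$, disagreement $D=F+E$, and polarization $P$. They showed how to evaluate all five in nearly-linear time. They also maximized the overall opinion by changing $k$ internal opinions. That objective is linear, so the nodes can be ranked one at a time. The five measures are quadratic, and their optimization was posed as future work.

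Little is known about this task even on unsigned graphs. Choosing $k$ opinions to set to zero so as to minimize polarization is NP-hard~\cite{MTT17}. If all edges are positive and all opinions are nonnegative, a greedy choice obtains a $1-1/e$ fraction of the best decrease for that intervention~\cite{ZZ22}. The proof needs a nonnegative matrix and a nonnegative opinion vector. It therefore covers neither disagreement nor internal conflict, and it excludes opposing camps.

One may instead view the task as sparse least squares. The general algorithms for that problem exceed the budget by a factor proportional to a restricted condition number~\cite{SSZ10,AS21}. For $D$ and $I$, this number grows at least quadratically in $k$, even on a path.

In this paper, we determine which of the five measures can be approximated within constant factors in both value and budget. We use the setting of~\cite{Zhou24}: the graph is connected, undirected, and unweighted, and a changed opinion may take any value in $[-1,1]$. Our contributions are as follows.
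\begin{itemize}
\item For disagreement, we give a polynomial-time algorithm that uses $O(k/\epsilon^2)$ changes and comes within a factor $1+\epsilon$ of the optimum for $k$ changes. Its key step is a comparison argument showing that a relaxed objective is submodular in an auxiliary copy of the expressed opinions.
\item For internal conflict, we obtain the factor $1+\epsilon$ with $O(k/\epsilon)$ changes. The algorithm minimizes a different quantity, the total social cost, under an $\ell_1$ penalty.
\item For $P$, $F$, and $E$, we prove that a factor $n^{1/4}/2$ is NP-hard to achieve with $Ck$ changes, for every constant $C$. So $D$ can be approximated although, unless $\mathsf{P}=\mathsf{NP}$, neither of its summands can.
\item We show that exact minimization is NP-hard for $D$ and $I$ as well.
\end{itemize}
To our knowledge, the algorithm for disagreement and the inapproximability of polarization are new also for unsigned graphs.

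\section{Preliminaries}

This section fixes the notation and collects the facts about the model that we use.

\subsection{Notations}

Vectors and matrices are written in bold, and their entries in ordinary type. We write $\II$ for the identity matrix and $\ee_i$ for the $i$-th unit vector. The Euclidean norm of $\xx$ is $\norm{\xx}$, and its number of nonzero entries is $\norm{\xx}_0$. A function $W$ on $\RR^N$ is \emph{submodular} if
\[
W(\aaa\vee\aaa')+W(\aaa\wedge\aaa')\le W(\aaa)+W(\aaa')
\]
for all $\aaa,\aaa'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

\subsection{Signed Graphs and Related Matrices}

Let $\calG$ be a connected simple undirected graph on $V=\{1,\dots,n\}$, with $n\ge2$ and a sign on every edge. Its signed adjacency matrix $\Adj$ has $A_{ij}=\pm1$ on edges and zeros elsewhere. Node $i$ has neighbour set $N_i$ and degree $d_i=|N_i|$. The Laplacian $\LL=\mathrm{diag}(d_i)-\Adj$ satisfies
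\[
\xx^\top\LL\xx=\sum_{\text{edges }(i,j)}(x_i-A_{ij}x_j)^2 .
\]
We put $\Om=(\II+\LL)^{-1}$.

\begin{fact}\label{fact}
The following hold for every signed graph without isolated nodes.
\begin{enumerate}
\item[(a)] $\sum_j|\Omega_{ij}|\le1$ for every $i$.
\item[(b)] $\Omega_{ii}\le 2/(2+d_i)$ for every $i$.
\item[(c)] $(\LL\xx)_i^2\le d_i\,\xx^\top\LL\xx$ and $\sum_i(\LL\xx)_i^2/d_i\le2\xx^\top\LL\xx$.
\item[(d)] If all edges are positive and $\KK$ is a nonnegative diagonal matrix, then $0\le(\II+\LL+\KK)^{-1}\le\Om$ entrywise.
\end{enumerate}
\end{fact}

\begin{proof}
If $|x_i|$ is maximal, then $|((\II+\LL)\xx)_i|\ge|x_i|$. So $\Om$ does not increase the maximum norm, which is (a). Next,
\begin{align*}
\xx^\top(\II+\LL)\xx&\ge x_i^2+\sum_{j\in N_i}\big(x_j^2+(x_i-A_{ij}x_j)^2\big)\\
&\ge(1+d_i/2)x_i^2,
\end{align*}
and taking $\xx=\Om\ee_i$ gives (b). Part (c) is the Cauchy-Schwarz inequality applied to $(\LL\xx)_i=\sum_{j\in N_i}(x_i-A_{ij}x_j)$. For (d), let $\bm{\Delta}=\mathrm{diag}(1+d_i+K_{ii})$. The inverse equals $\sum_{j\ge0}(\bm{\Delta}^{-1}\Adj)^j\bm{\Delta}^{-1}$, whose entries are nonnegative and nonincreasing in $\KK$.
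\end{proof}

\subsection{The Friedkin-Johnsen Model and Social Phenomena}

Given internal opinions $\yy\in[-1,1]^n$, node $i$ repeatedly replaces its expressed opinion by $(y_i+\sum_jA_{ij}z_j)/(1+d_i)$. The process converges to $\zz=\Om\yy$. The five measures of~\cite{Zhou24} are
\begin{align*}
F(\yy)&=\sum_{\text{positive edges }(i,j)}(z_i-z_j)^2,\\
E(\yy)&=\sum_{\text{negative edges }(i,j)}(z_i+z_j)^2,\\
D(\yy)&=F(\yy)+E(\yy)=\zz^\top\LL\zz=\yy^\top(\Om-\Om^2)\yy,\\
I(\yy)&=\norm{\yy-\zz}^2=\norm{(\II-\Om)\yy}^2,\\
P(\yy)&=\norm{\zz}^2/n .
\end{align*}

As in~\cite{Gr96,Zhou24}, we associate with $\calG$ an unsigned graph $\hat{\calG}$ on $2n$ nodes. A positive edge $(i,j)$ gives the edges $(i,j)$ and $(i+n,j+n)$. A negative edge gives $(i,j+n)$ and $(i+n,j)$. Both copies of a node keep its degree. We write $\hL$, $\hO$, and $\hat D$ for the matrices and the disagreement of $\hat\calG$.

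For $\xx\in\RR^n$, let $\hat\xx=(\xx,-\xx)$. For $\uu\in\RR^{2n}$, define $\fold(\uu)\in\RR^n$ by $\fold(\uu)_i=(u_i-u_{i+n})/2$. Since $\hL\hat\xx=(\LL\xx,-\LL\xx)$, the vectors $\hat\xx$ form an invariant subspace of $\hL$. The orthogonal projection of $\uu$ onto it is $(\fold(\uu),-\fold(\uu))$. Therefore
\begin{equation}\label{eq:lift}
\hat D(\hat\xx)=2D(\xx),\qquad 2D(\fold(\uu))\le\hat D(\uu).
\end{equation}
Folding preserves the range $[-1,1]$, and
\begin{equation}\label{eq:lift0}
\norm{\fold(\uu)-\xx}_0\le\norm{\uu-\hat\xx}_0 .
\end{equation}

\section{Minimization of Social Phenomena}

We now state the problem and the classification, and then describe the tools shared by our two algorithms.

\subsection{Problem Statement}

\begin{problem}\label{prob}
Fix a measure $X$. Given $\calG$, a rational vector $\sss\in[-1,1]^n$ of internal opinions, and an integer $1\le k<n$, find $\yy\in[-1,1]^n$ that minimizes $X(\yy)$ subject to $\norm{\yy-\sss}_0\le k$.
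\end{problem}

We denote the optimal value by $\OPT_X$, or by $\OPT$ when $X$ is clear. Node $i$ is \emph{changed} if $y_i\ne s_i$.

\begin{theorem}\label{thm:main}
Consider Problem~\ref{prob} on connected, undirected, unweighted signed graphs, and let $\epsilon\in(0,1]$ be rational.
\begin{enumerate}
\item[(a)] A vector $\yy\in[-1,1]^n$ with $D(\yy)\le(1+\epsilon)\OPT_D$ and $\norm{\yy-\sss}_0=O(k/\epsilon^2)$ can be found deterministically in time polynomial in the input size and $1/\epsilon$.
\item[(b)] The same holds for $I$, with $\norm{\yy-\sss}_0\le32k/\epsilon$.
\item[(c)] Let $X\in\{P,F,E\}$ and let $C\ge1$ be a constant. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always finds $\yy$ with $\norm{\yy-\sss}_0\le Ck$ and $X(\yy)\le\frac12n^{1/4}\OPT_X$. For $F$ and $E$, this holds for every finite factor.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections~\ref{sec:D}, \ref{sec:I}, and~\ref{sec:hard}.

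\subsection{Computational Tools}\label{sec:tools}

We use two classical results.

\begin{lemma}\label{lem:tools}
(a) A convex quadratic program with rational data can be solved exactly in polynomial time~\cite{KTK80}.

(b) Let $\calA\subset\RR$ be finite. A submodular function given by a value oracle can be minimized over $\calA^N$ in oracle time polynomial in $N|\calA|$~\cite{Sc00,Ba19}.
\end{lemma}

For $X\in\{D,I\}$, the case $\OPT=0$ is easy. We have $X(\yy)=0$ exactly when $y_i=A_{ij}y_j$ on every edge. Such a vector is determined by any one of its entries, and some entry must be unchanged because $k<n$. So there are at most $n$ candidates to test.

From now on, the algorithms assume $\OPT>0$. Since $\OPT$ is the value of a convex quadratic program of polynomial size, it lies between $2^{-\mathrm{poly}}$ and $n$. Each algorithm fixes an accuracy $\theta>0$ and needs the power of two $\tau$ satisfying
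\begin{equation}\label{eq:tau}
\frac{\theta\,\OPT}{4k}<\tau^2\le\frac{\theta\,\OPT}{k}.
\end{equation}
There are polynomially many \emph{candidate values} of $\tau$, and we try them all.

\section{Minimization of Disagreement}\label{sec:D}

Even on an unsigned graph, the matrix $\Om-\Om^2$ can have off-diagonal entries of both signs, so $D$ is in general not submodular. We obtain a submodular problem in two steps. First, we replace the number of changes by a penalty that is only slightly nonconvex and can be rounded. Second, we introduce an auxiliary copy of the expressed opinions and eliminate the internal opinions.

Both steps take place on $\hat\calG$, with initial opinions $\hat\sss=(\sss,-\sss)$. Fix rational numbers $\theta\in(0,1/10]$ and $\tau>0$.

\subsection{A Relaxed Penalty and Its Rounding}

For each node $i$ of $\hat\calG$, let $\mu_i$ be the integer power of $4$ with
\begin{equation}\label{eq:mu}
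\frac{\theta}{4(1+d_i)}<\mu_i\le\frac{\theta}{1+d_i}.
\end{equation}
This choice keeps $\sqrt{\mu_i}$ rational. For $t\in[-1,1]$ with $t\ne\hat s_i$, put $\delta=|t-\hat s_i|$ and
\[
h=\begin{cases}\min\{\tau/\sqrt{\mu_i},\,1-\hat s_i\},&t>\hat s_i,\\ \min\{\tau/\sqrt{\mu_i},\,1+\hat s_i\},&t<\hat s_i.\end{cases}
\]
Define $x_i(t)=\min\{1,\delta/h\}$ and
\begin{equation}\label{eq:pi}
\pi_i(t)=\tau^2x_i(t)+\mu_i\delta^2\Big(\frac1{x_i(t)}-1\Big).
\end{equation}
Set $x_i(\hat s_i)=\pi_i(\hat s_i)=0$. One can read $x_i(t)$ as a probability of changing node $i$, and the second term of~\eqref{eq:pi} as a charge for the resulting variance. This is the minimax concave penalty~\cite{Zh10} in its perspective form~\cite{DCL15}, adapted to the interval $[-1,1]$.

\begin{lemma}\label{lem:pen}
We have $0\le\pi_i\le\tau^2$. The function $c_i(t)=\pi_i(t)+\mu_i(t-\hat s_i)^2$ is continuous, convex, and piecewise quadratic on $[-1,1]$, with at most four pieces.
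\end{lemma}

\begin{proof}
Suppose $0<\delta\le h$, and let $x=\delta/h$. As $\mu_ih^2\le\tau^2$,
\[
0\le\pi_i(t)=\tau^2x+\mu_ih^2x(1-x)\le\tau^2(2x-x^2)\le\tau^2 .
\]
In this range, $c_i(t)=(\tau^2/h+\mu_ih)\delta$ is linear and increasing in $\delta$.

The case $\delta>h$ occurs only if $h=\tau/\sqrt{\mu_i}$. Then $\pi_i(t)=\tau^2$ and $c_i(t)=\tau^2+\mu_i\delta^2$. At $\delta=h$, both pieces have value $2\tau^2$ and slope $2\mu_ih$. Hence, on each side of $\hat s_i$, the function $c_i$ is convex and increases from zero with $\delta$. It is therefore convex on $[-1,1]$.
\end{proof}

The next lemma turns a small penalty into a small number of changes. It uses the familiar device of sparsifying a vector by unbiased sampling; see, e.g.,~\cite{SSZ10}.

\begin{lemma}\label{lem:round}
Given a rational $\uu\in[-1,1]^{2n}$, one can compute in polynomial time a vector $\uu'\in[-1,1]^{2n}$ with
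\[
\hat D(\uu')+\frac{\theta\tau^2}{8}\norm{\uu'-\hat\sss}_0\le\hat D(\uu)+\sum_i\pi_i(u_i).
\]
\end{lemma}

\begin{proof}
Write $x_i=x_i(u_i)$, $\delta_i=|u_i-\hat s_i|$, and $q_i=\min\{1,8x_i/\theta\}$. Independently for each $i$, let
\[
U_i=\hat s_i+(u_i-\hat s_i)/q_i\quad\text{with probability }q_i,
\]
and let $U_i=\hat s_i$ otherwise. Then $\mathbb E\,U_i=u_i$. If $q_i\in\{0,1\}$, then $U_i=u_i$. In the remaining case, $x_i=\delta_i/h$, so the displacement has length $\theta h/8\le h$. Thus $U_i\in[-1,1]$ always.

For $\delta_i>0$, we have
\[
\mathrm{Var}\,U_i=\delta_i^2\Big(\frac1{q_i}-1\Big)\le\frac\theta8\,\delta_i^2\Big(\frac1{x_i}-1\Big).
\]
By Fact~\ref{fact}(b) and~\eqref{eq:mu}, the $i$-th diagonal entry of $\hO-\hO^2$ is at most $\hat\Omega_{ii}\le8\mu_i/\theta$. Independence now gives
\[
\mathbb E\,\hat D(\bm U)\le\hat D(\uu)+\sum_{i:\,\delta_i>0}\mu_i\delta_i^2\Big(\frac1{x_i}-1\Big).
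\]
Moreover, $\frac{\theta\tau^2}{8}\mathbb E\norm{\bm U-\hat\sss}_0\le\tau^2\sum_ix_i$. Adding the two bounds proves the inequality in expectation. Conditional expectations of its left-hand side are explicit functions of the means, variances, and change probabilities. We can therefore fix the coordinates one at a time without increasing the expectation.
\end{proof}

\subsection{Hidden Submodularity}

For $\aaa\in\RR^{2n}$ and $\uu\in[-1,1]^{2n}$, define
\begin{align}
H(\aaa,\uu)={}&\hat D(\uu)+\sum_i\pi_i(u_i)\notag\\
&+\norm{\aaa-\hO\uu}^2+2\sum_i\mu_i(u_i-a_i)^2,\label{eq:H}\\
W(\aaa)={}&\min_{\uu\in[-1,1]^{2n}}H(\aaa,\uu).\notag
\end{align}
The vector $\aaa$ is a guess for the expressed opinions $\hO\uu$. When the guess is correct, the second line of~\eqref{eq:H} is at most $4\theta\hat D(\uu)$, by Fact~\ref{fact}(c).

Expanding both sides verifies the identity
\begin{multline}\label{eq:id}
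\hat D(\uu)+\norm{\aaa-\hO\uu}^2\\
=\aaa^\top(\II-\hO)\aaa+(\uu-\aaa)^\top\hO(\uu-\aaa).
\end{multline}
Recall that $\pi_i(t)=c_i(t)-\mu_i(t-\hat s_i)^2$. So $H(\aaa,\cdot)$ is the sum of $\sum_ic_i(u_i)$ and a quadratic with positive definite matrix $\hO+\mathrm{diag}(\mu_i)$. It has a unique minimizer $\uu(\aaa)$. With one variable for each piece of each $c_i$, Lemma~\ref{lem:tools}(a) computes $\uu(\aaa)$ and $W(\aaa)$ exactly for rational $\aaa$.

The first term on the right of~\eqref{eq:id} has mixed derivatives $-2\hat\Omega_{iv}\le0$. Eliminating $\uu$ creates further interactions between the coordinates of $\aaa$, which can have either sign. The following lemma, the core of the algorithm, shows that they never outweigh this term.

\begin{lemma}\label{lem:sub}
The function $W$ is submodular on $\RR^{2n}$.
\end{lemma}

\begin{proof}
The minimum defining $W$ is over a compact set and is attained at a unique point. Also, $H$ and $\nabla_{\aaa}H$ are jointly continuous. By Danskin's theorem, $W$ is continuously differentiable. With $\uu=\uu(\aaa)$ and $\bb=\uu-\aaa$, identity~\eqref{eq:id} gives
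\begin{equation}\label{eq:grad}
\tfrac12\,\partial_iW(\aaa)=((\II-\hO)\aaa)_i-(\hO\bb)_i-2\mu_ib_i .
\end{equation}
It suffices to show that $\partial_iW$ is nonincreasing in $a_v$ whenever $i\ne v$, since decreasing differences in every pair of coordinates imply submodularity~\cite{To78}.

Extend $c_i$ by $+\infty$ outside $[-1,1]$. The optimality of $\uu$ says that $-2g_i\in\partial c_i(u_i)$ for every $i$, where
\[
g_i=(\hO\bb)_i+2\mu_ib_i-\mu_i(u_i-\hat s_i).
\]
Replace $\aaa$ by $\aaa+t\ee_v$ with $t>0$. Let $\bm\beta$ be the resulting change in $\bb$, and put $\bm\phi=\hO\bm\beta$. The change in $\uu$ is $\bm\beta+t\ee_v$. Since $\partial c_i$ is monotone, the changes in $g_i$ and $u_i$ have a nonpositive product. That is,
\begin{align}
(\phi_i+\mu_i\beta_i)\,\beta_i&\le0\qquad(i\ne v),\label{eq:m1}\\
\big(\phi_v+\mu_v(\beta_v-t)\big)(\beta_v+t)&\le0.\label{eq:m2}
\end{align}

If $i\ne v$ and $\beta_i\ne0$, then~\eqref{eq:m1} shows that $\phi_i$ and $\beta_i$ have opposite signs and that $|\phi_i|\ge\mu_i|\beta_i|$. Hence, for all $i\ne v$, we can write
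\begin{equation}\label{eq:kappa}
\beta_i=-\kappa_i\phi_i,\qquad0\le\kappa_i\le1/\mu_i .
\end{equation}
Set $\kappa_v=0$ and $\KK=\mathrm{diag}(\kappa_i)$. The equation $(\II+\hL)\bm\phi=\bm\beta$ becomes
\[
(\II+\hL+\KK)\bm\phi=\beta_v\ee_v .
\]
The graph $\hat\calG$ is unsigned, so Fact~\ref{fact}(d) yields
\begin{equation}\label{eq:green}
\phi_v\beta_v\ge0,\qquad|\phi_i|\le|\beta_v|\,\hat\Omega_{iv}\quad\text{for all }i.
\end{equation}
If $\beta_v>t$, both factors in~\eqref{eq:m2} are positive. If $\beta_v<-t$, both are negative. Neither is possible, so $|\beta_v|\le t$, and~\eqref{eq:green} gives $|\phi_i|\le t\hat\Omega_{iv}$.

By~\eqref{eq:grad} and~\eqref{eq:kappa}, for $i\ne v$ the change in $\frac12\partial_iW$ equals
\[
-t\hat\Omega_{iv}-(1-2\mu_i\kappa_i)\phi_i .
\]
Since $|1-2\mu_i\kappa_i|\le1$, this is at most $-t\hat\Omega_{iv}+|\phi_i|\le0$.
\end{proof}

\subsection{Approximation Algorithm}

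It remains to restrict $\aaa$ to a finite set. A uniform grid on $[-1,1]$ would be too large when $\OPT$ is very small. We use instead
\[
\calA=\Big\{\pm s_v+\frac{j\tau}{n}:\ v\in V,\ j\in\mathbb Z,\ |j|\le\Big\lceil\frac{4n^2}{\theta}\Big\rceil\Big\},
\]
which has $O(n^3/\theta)$ elements.

\begin{lemma}\label{lem:grid}
If $\tau$ satisfies~\eqref{eq:tau}, then some $\aaa^*\in\calA^{2n}$ has $W(\aaa^*)\le(2+19\theta)\OPT$.
\end{lemma}

\begin{proof}
Let $\yy^*$ be an optimal solution, and let $\zz^*=\Om\yy^*$. Some node $v$ is unchanged. By Fact~\ref{fact}(c),
\[
|s_v-z_v^*|=|(\LL\zz^*)_v|\le\sqrt{n\,\OPT}.
\]
For any node $i$, the Cauchy-Schwarz inequality along a path from $v$ to $i$ gives $\big||z_i^*|-|z_v^*|\big|\le\sqrt{n\,\OPT}$. Every entry of $\hat\zz^*$ is therefore within $2\sqrt{n\,\OPT}\le4n\tau/\theta$ of $s_v$ or $-s_v$. It is then within $\tau/(2n)$ of an element of $\calA$. So there is $\aaa^*\in\calA^{2n}$ with
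\begin{equation}\label{eq:astar}
\norm{\aaa^*-\hat\zz^*}^2\le\tau^2/(2n)\le\tau^2/4 .
\end{equation}

We now bound $H(\aaa^*,\hat\yy^*)$. By~\eqref{eq:lift}, $\hat D(\hat\yy^*)=2\OPT$. By Lemma~\ref{lem:pen}, the penalties sum to at most $2k\tau^2$. Since $\hat\yy^*-\hat\zz^*=\hL\hat\zz^*$, Fact~\ref{fact}(c) and~\eqref{eq:mu} give
\begin{align*}
2\sum_i\mu_i(\hat y_i^*-a_i^*)^2
&\le4\sum_i\mu_i(\hL\hat\zz^*)_i^2+4\theta\norm{\aaa^*-\hat\zz^*}^2\\
&\le16\theta\,\OPT+\theta\tau^2 .
\end{align*}
Altogether, $W(\aaa^*)\le(2+16\theta)\OPT+3k\tau^2$. The claim follows from~\eqref{eq:tau}.
\end{proof}

Algorithm~\ref{alg:D} combines these lemmas, and Theorem~\ref{thm:D} states its performance.

\begin{algorithm}[t]
\caption{\textsc{MinDisagree}$(\calG,\sss,k,\epsilon)$}\label{alg:D}
$\theta\gets\epsilon/10$\;
\ForEach{candidate value $\tau$}{
$\aaa\gets$ a minimizer of $W$ over $\calA^{2n}$\;
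$\uu'\gets$ the rounding of $\uu(\aaa)$ from Lemma~\ref{lem:round}\;
$\yy_\tau\gets\fold(\uu')$\;
}
\Return the $\yy_\tau$ of least disagreement among those with $\norm{\yy_\tau-\sss}_0\le128k/\theta^2$\;
\end{algorithm}

\begin{theorem}\label{thm:D}
For $\epsilon\in(0,1]$ and $\OPT_D>0$, \textsc{MinDisagree} runs in time polynomial in the input size and $1/\epsilon$. It returns $\yy\in[-1,1]^n$ with $D(\yy)\le(1+\epsilon)\OPT_D$ and $\norm{\yy-\sss}_0=O(k/\epsilon^2)$.
\end{theorem}

\begin{proof}
The running time follows from Lemmas~\ref{lem:tools}, \ref{lem:round}, and~\ref{lem:sub}. Consider the value of $\tau$ satisfying~\eqref{eq:tau}, and write $\uu=\uu(\aaa)$. By~\eqref{eq:lift}, \eqref{eq:lift0}, and Lemmas~\ref{lem:round} and~\ref{lem:grid},
\begin{align*}
2D(\yy_\tau)+\frac{\theta\tau^2}{8}\norm{\yy_\tau-\sss}_0
&\le\hat D(\uu)+\sum_i\pi_i(u_i)\\
&\le W(\aaa)\le(2+19\theta)\OPT .
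\end{align*}
Hence $D(\yy_\tau)\le(1+\epsilon)\OPT$. Also, since $2+19\theta\le4$,
\[
\norm{\yy_\tau-\sss}_0\le\frac{32\,\OPT}{\theta\tau^2}\le\frac{128k}{\theta^2}.
\]
So $\yy_\tau$ passes the final test, and the output is at least as good.
\end{proof}

Together with the case $\OPT=0$ from Section~\ref{sec:tools}, this proves Theorem~\ref{thm:main}(a). The method also allows a polarization term. The case $\gamma=1$ below is $\yy^\top\Om\yy$, the uncentered form of the polarization-disagreement index of~\cite{MMT18}.

\begin{corollary}\label{cor}
Theorem~\ref{thm:main}(a) holds for $X=D+\gamma nP$, uniformly over rational $\gamma\in[0,1]$.
\end{corollary}

\begin{proof}
Let $\gamma>0$ and $\rho=1-\gamma$. Here $\OPT=0$ only if $\yy=\bm0$ is feasible, so assume $\OPT>0$. The form $\hat X(\uu)=\uu^\top(\hO-\rho\hO^2)\uu$ satisfies the analogue of~\eqref{eq:lift}. Its diagonal entries are at most $\hat\Omega_{ii}$, so it also satisfies Lemma~\ref{lem:round}. Expanding gives
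\begin{multline*}
H(\rho\aaa,\uu)+\gamma\rho\norm{\aaa}^2=\hat X(\uu)+\sum_i\pi_i(u_i)\\
+\rho\norm{\aaa-\hO\uu}^2+2\sum_i\mu_i(u_i-\rho a_i)^2 .
\end{multline*}
The minimum over $\uu$ is $W(\rho\aaa)+\gamma\rho\norm{\aaa}^2$. This function is submodular, and we minimize it in place of $W$.

An optimal $\yy^*$ has $D(\yy^*)\le\OPT$, so~\eqref{eq:astar} still holds. Writing
\[
\hat\yy^*-\rho\aaa^*=\hL\hat\zz^*+\gamma\hat\zz^*+\rho(\hat\zz^*-\aaa^*)
\]
bounds $2\sum_i\mu_i(\hat y^*_i-\rho a^*_i)^2$ by $24\theta\,\OPT+\frac32\theta\tau^2$. The minimum over $\calA^{2n}$ is thus at most $(2+27\theta)\OPT$. The proof of Theorem~\ref{thm:D} now applies with $\theta=\epsilon/14$.
\end{proof}

\section{Minimization of Internal Conflict}\label{sec:I}

Let $\Lam=\II-\Om$. Then $I(\yy)=\norm{\Lam\yy}^2$, while $\yy^\top\Lam\yy=I(\yy)+D(\yy)$ is the total social cost of~\cite{Zhou24}. We show that a sparse intervention with nearly optimal internal conflict is obtained from the convex program
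\begin{equation}\label{eq:lasso}
\min_{\yy\in[-1,1]^n}\ \yy^\top\Lam\yy+2\tau\norm{\yy-\sss}_1 .
\end{equation}
The analysis uses only the symmetry of $\Lam$ and its diagonal dominance,
\begin{equation}\label{eq:dd}
\Lambda_{ii}\ge\sum_{j\ne i}|\Lambda_{ij}|,
\end{equation}
which follows from Fact~\ref{fact}(a).

\begin{lemma}\label{lem:lasso}
Every solution $\yy_\tau$ of~\eqref{eq:lasso} satisfies
\[
\tau^2\norm{\yy_\tau-\sss}_0\le I(\yy_\tau)\le\OPT_I+4k\tau^2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:dd}, $\yy^\top\Lam\yy$ is a nonnegative combination of terms $(y_i\pm y_j)^2$ and $y_i^2$. Clipping all entries to $[-1,1]$ increases none of these terms, nor the penalty. So $\yy_\tau$ also minimizes the objective over $\RR^n$. With $\rr=\Lam\yy_\tau$, the optimality conditions are $|r_i|\le\tau$ for all $i$, and
\begin{equation}\label{eq:kkt}
r_i=\tau\sign(s_i-y_{\tau,i})\quad\text{whenever }y_{\tau,i}\ne s_i .
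\end{equation}
As $I(\yy_\tau)=\norm{\rr}^2$, the first inequality follows.

Let $\yy^*$ be optimal for Problem~\ref{prob}, and let $\vvv=\yy^*-\yy_\tau$. Define $\xi_i=\tau\sign(v_i)$ if $v_i\ne0$, and $\xi_i=r_i$ otherwise. By~\eqref{eq:kkt}, $\xi_i=r_i$ whenever $y_i^*=s_i$. Hence $\norm{\rr-\bm\xi}^2\le4k\tau^2$.

If $v_i\ne0$, then $|\xi_i|=\tau\ge|\xi_j|$ for all $j$, so~\eqref{eq:dd} gives $v_i(\Lam\bm\xi)_i\ge0$. Summing over $i$ yields $\bm\xi^\top\Lam\vvv\ge0$, a discrete form of Kato's inequality~\cite{Ka72}. Consequently,
\begin{align*}
\OPT&=\norm{\rr+\Lam\vvv}^2\\
&\ge\norm{\rr}^2+2(\rr-\bm\xi)^\top\Lam\vvv+\norm{\Lam\vvv}^2\\
&\ge\norm{\rr}^2-\norm{\rr-\bm\xi}^2\ \ge\ I(\yy_\tau)-4k\tau^2 .\qedhere
\end{align*}
\end{proof}

\begin{algorithm}[t]
\caption{\textsc{MinConflict}$(\calG,\sss,k,\epsilon)$}\label{alg:I}
$\theta\gets\epsilon/4$\;
\ForEach{candidate value $\tau$}{$\yy_\tau\gets$ a solution of~\eqref{eq:lasso}\;}
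\Return the $\yy_\tau$ of least internal conflict among those with $\norm{\yy_\tau-\sss}_0\le32k/\epsilon$\;
\end{algorithm}

This lemma leads to Algorithm~\ref{alg:I} and proves Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:I}
For $\epsilon\in(0,1]$ and $\OPT_I>0$, \textsc{MinConflict} runs in polynomial time. It returns $\yy\in[-1,1]^n$ with $I(\yy)\le(1+\epsilon)\OPT_I$ and $\norm{\yy-\sss}_0\le32k/\epsilon$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:tools}(a) solves~\eqref{eq:lasso}. For the value of $\tau$ satisfying~\eqref{eq:tau}, Lemma~\ref{lem:lasso} gives $I(\yy_\tau)\le(1+\epsilon)\OPT$ and $\norm{\yy_\tau-\sss}_0\le2\OPT/\tau^2\le32k/\epsilon$.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We first show that the remaining three measures admit no comparable guarantee unless $\mathsf P=\mathsf{NP}$. We then turn to exact minimization of $D$ and $I$.

\subsection{Polarization and the Two Parts of Disagreement}

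We reduce from the following gap version of set cover.

\begin{lemma}[\cite{BGLR93,ABSS97}]\label{lem:cover}
Fix $c\ge1$. Given nonempty sets $S_1,\dots,S_p$ with union $U$ and an integer $1\le K\le p$, it is NP-hard to distinguish the case in which $K$ of the sets partition $U$ from the case in which every cover of $U$ has more than $cK$ sets.
\end{lemma}

\begin{theorem}\label{thm:hard}
Fix $X\in\{P,F,E\}$ and an integer $C\ge1$. Among instances of Problem~\ref{prob} with $X(\sss)>0$ and $n>16$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(i)] $\OPT_X\le n^{-1/4}X(\sss)$, and $\OPT_X=0$ if $X\in\{F,E\}$;
\item[(ii)] $X(\yy)\ge(1-n^{-1/4})X(\sss)$ for every $\yy\in\RR^n$ with $\norm{\yy-\sss}_0\le Ck$.
\end{enumerate}
For $X=P$, this holds on unsigned graphs.
\end{theorem}

\begin{proof}
We first treat $X=E$ and $X=nP$ together; the factor $n$ does not affect the statement. Apply Lemma~\ref{lem:cover} with $c=2C$. Put $k=K+1$ and $R=Ck+1$. Let $\ell$ be the maximum of $|U|+p+R$ and a large absolute constant. Set $T=\ell^{12}$ and $N=T^3$.

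\emph{Construction.} The graph has \emph{hubs} $h_0,h_1,\dots,h_p$. Each element $e\in U$ has $N$ \emph{followers}, each joined by positive edges to $h_0$ and to every $h_j$ with $e\in S_j$. There are $T$ further followers, called \emph{targets}, each joined to $h_0$ by a positive edge. Finally, every follower has $R$ private leaves, attached by negative edges. The graph is connected and has $n\le\ell^2N=\ell^{38}$ nodes. Let $\sss$ equal $t=1/n$ on the targets and zero elsewhere.

Call a follower \emph{intact} if neither it nor any of its leaves is changed. An unchanged leaf of a follower $i$ expresses the opinion $-z_i/2$. Hence an intact follower with $r_i$ adjacent hubs satisfies
\begin{equation}\label{eq:foll}
(1+r_i+R/2)\,z_i=s_i+\sum_{\text{hubs }h\in N_i}z_h .
\end{equation}
Together with its leaves, it contributes $\omega z_i^2$ to $X$, where $\omega=R/4$ for $E$ and $\omega=1+R/4$ for $nP$. Put $\zeta=t/(2+R/2)$ and $X_0=T\omega\zeta^2$. Since $2\le R\le\ell$,
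\begin{equation}\label{eq:X0}
Tt^2/(9\ell)\le X_0\le Tt^2 .
\end{equation}

\emph{The initial value.} Let $\zz^0$ equal $\zeta$ on the targets, $-\zeta/2$ on their leaves, and zero elsewhere. Then $(\II+\LL)\zz^0=\sss-T\zeta\ee_{h_0}$, so
\[
\Om\sss=\zz^0+T\zeta\,\Om\ee_{h_0}.
\]
As a function of $\zz$, the quantity $\sqrt X$ is a seminorm bounded by $(\zz^\top(\II+\LL)\zz)^{1/2}$. Its value at $\zz^0$ is $\sqrt{X_0}$. Its value at $\Om\ee_{h_0}$ is at most $\Omega_{h_0h_0}^{1/2}\le\sqrt{2/N}$, by Fact~\ref{fact}(b). Using $\omega\ge1/2$, we obtain
\begin{equation}\label{eq:init}
\big|\sqrt{X(\sss)}-\sqrt{X_0}\big|\le T\zeta\sqrt{2/N}\le2\sqrt{X_0}/T .
\end{equation}

\emph{A partition exists.} Let $\zz$ equal $-t$ on $h_0$, $t$ on the $K$ hubs of the partition, and zero elsewhere. Put $\yy=(\II+\LL)\zz$. Every element lies in exactly one chosen set, so $\yy$ vanishes on the followers of elements. It equals $t$ on the targets, and vanishes on all leaves and on all other hubs. Thus $\yy$ differs from $\sss$ only on $h_0$ and the chosen hubs, where $|y_h|=(1+d_h)t\le1$. This feasible solution has $E(\yy)=0$. By~\eqref{eq:X0} and~\eqref{eq:init}, it also has
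\[
nP(\yy)=kt^2=O(\ell^2/T)\,X(\sss).
\]

\emph{No small cover exists.} Let $\yy$ have at most $Ck=R-1$ changes. We claim that $X(\yy)\ge(1-O(\ell/T))X_0$, and may assume $X(\yy)\le X_0$. Every follower has an unchanged leaf, so
\begin{equation}\label{eq:sumf}
\sum_{\text{followers }i}z_i^2\le4X(\yy)\le4Tt^2 .
\end{equation}
An unchanged hub $h$ satisfies $(1+d_h)z_h=\sum_{i\in N_h}z_i$ and $d_h\ge N$. By~\eqref{eq:sumf} and the Cauchy-Schwarz inequality,
\[
|z_h|\le2t\sqrt{T/N}=2t/T .
\]

At most $Ck\le2CK$ hubs are changed. So some element $e$ belongs only to sets whose hubs are unchanged. At least $N/4$ followers of $e$ are intact, and by~\eqref{eq:sumf} one of them has $|z_i|\le4t/T$. Equation~\eqref{eq:foll} for this follower gives $|z_{h_0}|\le10\ell t/T$, whether or not $h_0$ is changed.

Applying~\eqref{eq:foll} again, every intact target has $z_i\ge(1-10\ell/T)\zeta$. There are at least $T-\ell$ intact targets, which proves the claim. By~\eqref{eq:init}, $X(\yy)\ge(1-O(\ell/T))X(\sss)$.

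In both cases the relative error is $O(\ell^{-10})$, whereas $n^{-1/4}\ge\ell^{-9.5}$. This proves the theorem for $E$ and $P$.

\emph{Changing the signs.} Negate the opinions on a set of nodes, and reverse the signs of all edges leaving that set. This maps equilibria to equilibria, and preserves $P$ and every term $(z_i-A_{ij}z_j)^2$. Applied to the leaves, it makes the graph unsigned. Applied to the followers, it reverses every sign and so turns $E$ into $F$.
\end{proof}

An algorithm as in Theorem~\ref{thm:main}(c) would return a value at most $X(\sss)/2$ in case (i), and a larger value in case (ii). For $F$ and $E$, any finite factor forces the value zero in case (i). This proves Theorem~\ref{thm:main}(c). The same gap shows that it is NP-hard to obtain even a $2n^{-1/4}$ fraction of the optimal decrease $X(\sss)-\OPT_X$ with $Ck$ changes.

\subsection{Exact Minimization of Disagreement and Conflict}

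\begin{theorem}\label{thm:exact}
On signed graphs, solving Problem~\ref{prob} exactly is NP-hard for $X=D$ and for $X=I$.
\end{theorem}

\begin{proof}
It is NP-hard to decide whether a connected cubic graph on $p$ nodes has an independent set of a given size $r$, where $1\le r<p$~\cite{GJ79}. Let $\Adj_0$ be its adjacency matrix. Let $d$ be the least power of two above $cp^2$, for a large constant $c$. Take a Hadamard matrix $\bm M$ of order $d$, and put
\[
\bm C=\begin{bmatrix}\bm 0&\bm M\\ \bm M^\top&\bm 0\end{bmatrix},\qquad
\Adj=\sigma\Adj_0\otimes\II+\II\otimes\bm C,
\]
where $\sigma=1$ for $D$ and $\sigma=-1$ for $I$. Then $\bm C^2=d\II$, and $\Adj$ defines a connected $(d+3)$-regular signed graph. Let $\sss$ be the indicator vector of the first copy $V_0$ of the cubic graph, and let $k=p-r$.

We have $X(\yy)=\yy^\top q(\LL)\yy$, with $q(x)=x/(1+x)^2$ for $D$ and $q(x)=x^2/(1+x)^2$ for $I$. All eigenvalues of $\LL$ are $d+O(\sqrt d)$, so
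\[
X(\yy)=q(d)\big(1+O(d^{-1/2})\big)\norm{\yy}^2 .
\]
Setting $k$ entries in $V_0$ to zero gives $\norm{\yy}^2=r$. Leaving more than $r$ of them unchanged gives $\norm{\yy}^2\ge r+1$, which is worse when $c$ is large. An optimal solution therefore spends its whole budget in $V_0$, and leaves unchanged a set $J\subset V_0$ of size $r$.

Since $\bm C^2=d\II$ and $C_{11}=0$, the restriction of $q(\LL)$ to $V_0$ is $f(\sigma\Adj_0)$, where
\[
f(x)=\tfrac12q(d+3-x-\sqrt d)+\tfrac12q(d+3-x+\sqrt d).
\]
Put $\kappa=\sigma f'(0)/f(0)$. In both cases, $0<\kappa=O(1/d)$ and $|f''|=O(|f'(0)|/d)$ on $[-3,3]$. By Taylor's theorem,
\[
f(\sigma\Adj_0)/f(0)=\II+\kappa\Adj_0+\bm Z,
\]
where $\bm Z$ has operator norm $O(\kappa/d)$.

Write $\yy=\bm1_J+\bm w$, with $\bm w$ supported on $V_0\setminus J$. The terms of $X(\yy)/f(0)$ involving $\bm w$ vanish at $\bm w=\bm0$. Their sum is always at least $\frac12\norm{\bm w}^2-O(\kappa\sqrt p)\norm{\bm w}\ge-O(\kappa^2p)$. So the best value for a given $J$ is
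\[
f(0)\big[r+\kappa\big(2e(J)+O(p/d)\big)\big],
\]
where $e(J)$ counts the edges inside $J$. An optimal solution thus minimizes $e(J)$, and reveals whether an independent set of size $r$ exists.
\end{proof}

\section{Related Work}

\textbf{Optimization in the FJ model.}
Gionis, Terzi, and Tsaparas~\cite{GTT13} introduced the maximization of the overall opinion. Signed versions appear in~\cite{XHWL20,Zhou24}. The closest work on quadratic objectives concerns unsigned graphs. Matakos, Terzi, and Tsaparas~\cite{MTT17} proved NP-hardness of minimizing polarization by setting $k$ opinions to zero, and proposed heuristics. For that intervention and opinions in $[0,1]$, Zhu and Zhang~\cite{ZZ22} approximated the decrease of $P$ and of $D+nP$ within $1-1/e$. This is consistent with Theorem~\ref{thm:hard}, where the new opinions range over $[-1,1]$. Musco, Musco, and Tsourakakis~\cite{MMT18} bounded the total amount of change, which gives a convex problem. More recent work includes learned moderation policies~\cite{LZZ26} and an inapproximability result for a model with mediated communication~\cite{AI26}.

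\textbf{Sparse least squares.}
For general matrices, sparse regression is hard even when the budget may be exceeded~\cite{Na95,FKT15}. Theorem~\ref{thm:hard} follows these works in starting from set cover. Its additional task is to realize the instance in an unweighted FJ network, where every node of the construction can itself be changed. General algorithms depend on a restricted condition number~\cite{SSZ10,AS21}, and Lin, Mirrokni, and Woodruff~\cite{LMW26} gave a conditional lower bound in terms of that parameter. Theorems~\ref{thm:D} and~\ref{thm:I} avoid this dependence. The support bound in Lemma~\ref{lem:lasso} parallels the one for $\ell_1$-regularized PageRank~\cite{FRSCM19}.

\textbf{Submodular formulations.}
Laplacian energies with arbitrary separable penalties can be minimized over a grid by minimum cuts~\cite{Is03}. Related structure is known for quadratics with M-matrices and indicator variables~\cite{AG18}; see~\cite{Ba19} for the general theory. These results need nonpositive off-diagonal entries, which disagreement lacks. Lemma~\ref{lem:sub} supplies the missing submodularity. The device of doubling the variables and averaging the two copies is familiar from integer programs with two variables per inequality~\cite{HMNT93}.

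\section{Conclusion}

We classified the five measures of the signed FJ model under changes to $k$ internal opinions, on connected, undirected, unweighted graphs. Disagreement and internal conflict can be brought within a factor $1+\epsilon$ of the optimum, with a budget enlarged by a factor depending only on $\epsilon$. Unless $\mathsf P=\mathsf{NP}$, no constant enlargement yields even a factor $n^{1/4}/2$ for polarization, disagreement with friends, or agreement with opponents.

Our algorithms run in polynomial rather than nearly-linear time, and we have neither optimized their constants nor tested them experimentally. Theorem~\ref{thm:exact} concerns exact minimization only, so it remains open whether $D$ and $I$ have good approximations with exactly $k$ changes. It is also open whether Theorem~\ref{thm:D} extends to arbitrary edge weights, for which Fact~\ref{fact}(b) fails.

\end{document}
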